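# The Worst-Case Convergence Rate of Robust Stochastic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of robust stochastic operators, up to a logarithmic factor, for every sequence of coefficients. For long horizons and high accuracy, nonconstant i.i.d. coefficients of mean at most one need at most twice as many iterations as the Bellman operator. The factor two is sharp, and for the uniform distribution on $[0,2)$ the exact factor is $1/(2-2\ln 2)\approx1.63$. This slowdown can occur only on processes with exponentially many states. We also determine how much noise averaging is compatible with the Bellman rate.

## 1 Introduction

Value-based reinforcement learning chooses actions by comparing estimated values, and small errors can reverse a close comparison. Farahmand [3] related performance loss to the distribution of action gaps. Bellemare et al. [2] showed that the gap can be enlarged without losing optimality, by subtracting from each update up to a fixed fraction $\beta<1$ of the current gap. They asked which such operator is maximally efficient.

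Lu, Squillante and Wu [11] replaced the fixed fraction by independent random variables (r.v.s) $\beta_k\ge0$ of mean at most one, whose realizations may exceed one. They called the result a robust stochastic operator (RSO), and their best reported experiments use $\beta_k\sim U[0,2)$. They recast the efficiency question as a search over sequences of r.v.s. Their analysis gives no convergence rate, however, and so it does not say what large coefficients cost.

The closest quantitative results concern constant coefficients. Azar et al. [1] obtained an $O(1/k)$ bound for $\beta=1$. Kozuno et al. [7, 8] treated all $\beta\in[0,1]$, with an error-free term proportional to $\sum_j\beta^{k-j}\gamma^j/\sum_j\beta^{k-j}$, where $\gamma$ is the discount factor. Zhang et al. [13] bounded the loss in terms of the penalties that the optimal action receives during a run. Kitamura et al. [6] allowed time-varying weights in the related KL-regularized iteration. Their bound contains the total variation of the weights divided by their sum, which does not vanish for the exponentially growing weights generated by i.i.d. coefficients. The lower bound of Goyal and Grand-Clément [5] for first-order methods is of order $\gamma^k$, so it does not separate these operators from the Bellman operator.

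The constant case suggests that an RSO should converge at the larger of $\gamma$ and the geometric mean of its coefficients. We show that this is false. The worst-case rate is governed by the action-gap recursion *reflected at the horizon* $1/(1-\gamma)$. We prove an upper bound for the whole family of [11] and construct a matching Markov decision process (MDP) for every coefficient sequence.

The construction uses the realized coefficients. An MDP fixed in advance can imitate it by containing many components, and we prove that exponential size is necessary. On all smaller MDPs, the mean condition of [11] yields the Bellman rate in the long-horizon limit. Finally, we show that the constant $\beta=\gamma$ averages as much noise as any sequence with the Bellman worst-case rate.

## 2 Preliminaries

We consider finite MDPs $(\mathbb X,\mathbb A,\mathbb P,R,\gamma)$ with $\gamma\in(0,1)$ and horizon $H:=1/(1-\gamma)$. The available actions may depend on the state. Rewards are nonnegative and scaled so that $\|V^*\|\le1$, where $\|\cdot\|$ is the supremum norm. All runs start from $Q_0=0$, so our bounds are relative to the initial error.

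Write $V_k(x):=\max_aQ_k(x,a)$. The Bellman operator and the RSO are
$$\mathcal T_BQ_k(x,a):=R(x,a)+\gamma\,\mathbb E_{\mathbb P}V_k(x'),$$
$$\mathcal T_{\beta_k}Q_k(x,a):=\mathcal T_BQ_k(x,a)-\beta_k\big(V_k(x)-Q_k(x,a)\big).$$

**Definition 2.1.** Given $\beta_k\ge0$, a run $\{Q_k\}$ is *admissible* if $\mathcal T_{\beta_k}Q_k\le Q_{k+1}\le\mathcal T_BQ_k$ for all $k$. The *RSO run* is $Q_{k+1}=\mathcal T_{\beta_k}Q_k$. For random coefficients, $Q_k$ must be measurable with respect to $\mathcal F_k:=\sigma(\beta_0,\dots,\beta_{k-1})$.

These inequalities define the operator families of [2] and [11]. Since $Q_0=0$, the coefficient $\beta_0$ has no effect on them.

For a policy $\pi_k$ that is greedy for $Q_k$, define the *error* $e_k:=V^*-V_k$ and the *loss* $\ell_k:=V^*-V^{\pi_k}$. The worst-case error of the Bellman operator is $\gamma^k$. On the MDP with one state, one action and reward $1-\gamma$, every admissible run has exactly this error.

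## 3 Convergence Rates of Robust Stochastic Operators

On a one-state MDP, $k$ steps of the RSO multiply the action gap by $G_k$, where $G_1=1$ and $G_{k+1}=1+\beta_kG_k$. We reflect this recursion at the horizon:
$$g_1:=H,\qquad g_{k+1}:=\max\{H,\;1+\beta_kg_k\},\qquad \rho_k:=\prod_{j=1}^k\Big(1-\frac1{g_j}\Big),\tag{1}$$
with $\rho_0:=1$. Random recursions of this form are known in probability as Letac's model [4, 9]. Our first theorem identifies $\rho_k$ as the worst-case error. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\{\beta_j\}$ be any nonnegative sequence and let $k\ge1$.*

*(a) Every admissible run on every MDP satisfies*
$$\|\ell_k\|\le\|e_k\|\le3\rho_k\big(1+\ln(1/\rho_k)\big).$$

*(b) For every $r\in[0,\rho_k)$ there is an MDP with $2k+2$ states and at most $k+2$ actions per state on which the RSO run has $\|\ell_k\|\ge r$, however ties are broken.*

*(c) There is a countable collection of MDPs, depending only on $\gamma$, over which the supremum of $\|\ell_k\|$ for the RSO run is at least $\rho_k$, for all $\{\beta_j\}$ and all $k$.*

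The logarithm in (a) cannot be removed, as Section 4 shows. By (c), the lower bound also applies to random coefficients, on a single countable MDP chosen before they are drawn.

We next evaluate the rate for i.i.d. coefficients. Let $\Pi_0:=1$ and $\Pi_n:=\beta_1\cdots\beta_n$, and set
$$M(\alpha):=\sup_{n\ge0}\Big(\Pi_n+\alpha\sum_{0\le i<n}\Pi_i\Big),\qquad M:=M(0),\qquad c:=\mathbb E[1/M].$$

**Theorem 3.2.** *Suppose the $\beta_j$ are i.i.d. with $\mathbb E\beta_1\le1$ and $\Pr[\beta_1=1]<1$.*

*(a) For fixed $\gamma$, almost surely (a.s.),*
$$\lim_{k\to\infty}\frac1k\ln\frac1{\rho_k}=-\mathbb E\ln\Big(1-\frac1{H\,M(1/H)}\Big)>0.$$

*(b) As $H$ and $k$ both tend to infinity, $\frac Hk\ln(1/\rho_k)\to c$ a.s.*

*(c) We have $1/2\le c\le1$, with $c=1$ if and only if $\beta_1\le1$ a.s. Every value in $(1/2,1)$ is attained by a two-point distribution of mean one. For $U[0,2)$, $c=2(1-\ln2)$.*

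Thus every such distribution that puts mass above one is slower than the Bellman operator in the worst case, but by a limiting factor of at most two. The next theorem shows that a fixed MDP must be very large to exhibit this slowdown.

**Theorem 3.3.** *Suppose the $\beta_j$ are independent, with $\mathbb E\beta_j\le1$ and $\mathbb E\frac{1-\beta_j}{1+\beta_j}\ge m>0$. Let $\varepsilon\in(0,1)$ and $H\ge64/(m^2\varepsilon)$. Then every admissible run on a fixed MDP with $n$ states satisfies, for all $k\ge1$,*
$$\Pr\Big[\|e_k\|>\frac1\varepsilon\exp\Big(-(1-\varepsilon)^2\frac kH\Big)\Big]\le n\exp\Big(-\frac12\Big(\frac{m\varepsilon}8\Big)^4k\Big).$$

Every distribution in Theorem 3.2 admits such an $m$, by strict convexity and monotonicity of $(1-\beta)/(1+\beta)$. The exponent in the probability bound does not depend on $H$.

To combine these results, define the *speed* $S:=-\frac Hk\ln\|e_k\|$. The worst-case speed of the Bellman operator tends to one as $H\to\infty$.

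**Theorem 3.4.** *Fix a distribution as in Theorem 3.2. Consider sequences of MDPs with $n$ states, chosen before the coefficients are drawn, with $H\to\infty$ and $k/H\to\infty$. The following hold for the RSO run, where $o(1)$ denotes convergence to zero in probability.*

*(a) Every sequence has $S\ge c-o(1)$, and some sequence has $S=c+o(1)$.*

*(b) If $\ln n=o(k)$, then $S\ge1-o(1)$.*

*(c) If $\beta_1$ takes finitely many values and $c<1$, then for every $\delta>0$ there are $\delta'>0$ and a sequence with $\ln n\le\delta k$ and $S\le1-\delta'+o(1)$.*

For other distributions with $c<1$, part (c) still holds for some admissible run. Choose $a>1$ with $\Pr[\beta_1\ge a]>0$ and use the smaller coefficients $a\mathbb 1_{\{\beta_j\ge a\}}$.

Lastly, we ask how much robustness a sequence can provide at a given rate. Take a one-state MDP with two actions, and add i.i.d. centered errors to the updates, independently of the coefficients. Given the coefficients, the difference of the two action values has mean proportional to $G_k$. Its variance is proportional to $W_k$, where $W_1=1$ and $W_{k+1}=1+\beta_k^2W_k$. Its signal-to-noise ratio is therefore that of an average of $N_k:=G_k^2/W_k$ independent samples.

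**Theorem 3.5.** *For every nonnegative sequence and every $k\ge1$,*
$$\rho_k\ge\gamma^{\,\sum_{j=1}^k\min\{1,\;(2H-1)/N_j\}}.$$
*For $\beta_j\equiv\gamma$, equality holds, $\rho_k=\gamma^k$, and $N_k\uparrow2H-1$.*

In particular, suppose that $N_j\ge K(2H-1)$ on a fraction $\varphi$ of the first $k$ steps, where $K>1$. Then the worst-case loss is at least $\gamma^{(1-\varphi+\varphi/K)k}$. In this sense $\beta_j\equiv\gamma$ is maximally efficient among all coefficient sequences, deterministic or random.

## 4 Instances of the RSO

The table gives the worst-case number of iterations needed to reach a small error, relative to the Bellman operator, in the regime of Theorem 3.4.

| Distribution of $\beta_j$ | All MDPs | MDPs with $\ln n=o(k)$ |
|---|---|---|
| $U[0,1)$, or a fixed constant below $1$ | $1$ | $1$ |
| $U[0,2)$ | $1/(2-2\ln2)\approx1.63$ | $1$ |
| Mean one on $\{1/a,a\}$, $a>1$ | $1+1/a$ | $1$ |

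The geometric mean of $U[0,2)$ is about $0.74$. Extrapolating from constant coefficients would therefore predict no slowdown for any larger discount factor.

For $\beta_j\equiv1$, recursion (1) gives $\rho_k=(H-1)/(H+k-1)$, in agreement with the $1/k$ rate of [1, 7]. By Theorem 3.2(a), every nonconstant i.i.d. sequence with the same mean converges geometrically.

For $\beta_j\equiv\gamma$, consider a state with two actions. The first pays $1-\gamma$ and leads to an absorbing state that also pays $1-\gamma$. The second pays $1-z$ and leads to an absorbing state that pays nothing. After $k$ steps, the second action leads by $k\gamma^k-zH(1-\gamma^k)$. Taking $z=k\gamma^k/H$ gives loss $(k/H)\rho_k$, so the logarithmic factor in Theorem 3.1(a) is necessary.

## 5 Conclusions

One reflected recursion determines the worst-case convergence of every RSO, up to a logarithmic factor. For long horizons, i.i.d. coefficients under the mean condition of [11], other than the constant one, cost at most a factor of two. They cost nothing to first order unless the MDP is exponentially large.

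Our rates concern exact synchronous updates from $Q_0=0$, and they do not cover the sampled $Q$-learning experiments of [11]. The constants in Theorem 3.3 are not optimized. We leave open whether a bounded number of actions suffices in Theorem 3.1(b), and whether Theorem 3.4(c) holds for the RSO run itself under continuous distributions.

## References

[1] M. G. Azar, V. Gómez, H. J. Kappen. Dynamic policy programming. *JMLR*, 13, 2012.

[2] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, R. Munos. Increasing the action gap: New operators for reinforcement learning. *AAAI*, 2016.

[3] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

[4] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1, 1991.

[5] V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963.

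[6] T. Kitamura, L. Zhu, T. Matsubara. Geometric value iteration: Dynamic error-aware KL regularization for reinforcement learning. arXiv:2107.07659.

[7] T. Kozuno, E. Uchibe, K. Doya. Unifying value iteration, advantage learning, and dynamic policy programming. arXiv:1710.10866.

[8] T. Kozuno, E. Uchibe, K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*, 2019.

[9] G. Letac. A contraction principle for certain Markov chains and its applications. *Contemp. Math.*, 50, 1986.

[10] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58, 1962.

[11] Y. Lu, M. S. Squillante, C. W. Wu. A family of robust stochastic operators for reinforcement learning. *NeurIPS*, 2019. arXiv:1805.08122.

[12] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32, 1986.

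[13] Z. Zhang, Y. Gan, X. Tan. Robust action gap increasing with clipped advantage learning. *AAAI*, 2022.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1(a)

We start from two one-step relations of the kind used in [2, 11]. Write $T^\pi V:=R^\pi+\gamma P^\pi V$.

A greedy action receives no penalty, so $V_{k+1}\ge T^{\pi_k}V_k$. If $V_k\ge V_{k-1}$, then
$$V_{k+1}\ge T^{\pi_k}V_k\ge T^{\pi_k}V_{k-1}\ge Q_k(\cdot,\pi_k)=V_k.$$
Since $V_1\ge0=V_0$, these inequalities hold for all $k\ge1$. Iterating $T^{\pi_k}V_k\ge V_k$ gives $V^{\pi_k}\ge V_k$. Hence
$$0\le\ell_k\le e_k\le e_{k-1}\le1.\tag2$$

Fix an optimal policy $\pi^*$ with transition matrix $P$. Put $A_j:=V_j-Q_j(\cdot,\pi^*)\ge0$, so that $A_0=0$. Admissibility at the action $\pi^*(x)$ gives
$$e_{j+1}+A_{j+1}\le\gamma Pe_j+\beta_jA_j.\tag3$$

The following lemma is stated in the generality needed for Theorem 3.3.

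**Lemma A.1.** *Let the coefficients have any joint distribution. Suppose that $\beta_j=b_j\xi_j$ a.s. for $j\ge1$, where $b_j,\xi_j\ge0$ are $\mathcal F_{j+1}$-measurable and $\mathbb E[\xi_j\mid\mathcal F_j]\le1$. Define $g_j(b)$ and $\rho_j(b)$ by (1) with $b$ in place of $\beta$. Then every admissible run satisfies*
$$\mathbb E\big[\rho_k(b)^{-\theta}e_k(x)\big]\le\frac1{1-\theta}\qquad\text{for all }x\in\mathbb X,\ \theta\in(0,1).$$

*Proof.* Write $g_j=g_j(b)$, and set $u_j:=1/\rho_j(b)$, $h_j:=u_j^\theta$ and $d_j:=h_j-h_{j-1}>0$. These are $\mathcal F_j$-measurable. We have
$$u_j-u_{j-1}=\frac{u_j}{g_j},\qquad u_{j+1}-u_j=\frac{u_j}{g_{j+1}-1}.$$
Since $g_{j+1}-1\ge b_jg_j$, it follows that $b_j(u_{j+1}-u_j)\le u_j-u_{j-1}$. The chord slopes of $u\mapsto u^\theta$ decrease, and $g_j\ge H$. Therefore
$$b_jd_{j+1}\le d_j,\qquad \gamma^\theta h_j\le h_{j-1}.\tag4$$

The first inequality gives $\mathbb E[d_{j+1}\beta_jA_j]\le\mathbb E[d_j\xi_jA_j]\le\mathbb E[d_jA_j]$. Each $d_j$ is bounded, so (3) shows inductively that these expectations are finite. Multiply (3) by $d_{j+1}$, take expectations and sum over $0\le j<k$. The $A_j$ terms telescope, leaving
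$$\Phi\le\gamma P\Psi,\qquad\text{where }\ \Phi:=\mathbb E\sum_{j=1}^kd_je_j,\quad\Psi:=\mathbb E\sum_{j=1}^kd_je_{j-1}.$$

We claim that, at each state and on each sample path,
$$\gamma^\theta\Big(e_0+\sum_{j=1}^kd_je_{j-1}\Big)\le e_0+\sum_{j=1}^kd_je_j.$$
By (2), the sequence $(e_j)_{0\le j\le k}$ is a nonnegative combination of the sequences $\mathbb 1_{\{j\le i\}}$, $0\le i\le k$. For such a sequence the claim reads $\gamma^\theta h_{\min\{i+1,k\}}\le h_i$, which follows from (4).

Taking expectations gives $\|\Phi\|\le\gamma\|\Psi\|\le\gamma^{1-\theta}(\|\Phi\|+1-\gamma^\theta)$. Hence
$$1+\|\Phi\|\le\frac{1-\gamma}{1-\gamma^{1-\theta}}\le\frac1{1-\theta},$$
where we used $\gamma^{1-\theta}\le1-(1-\theta)(1-\gamma)$. Finally, (2) gives $h_ke_k\le e_0+\sum_{j=1}^kd_je_j$, which proves the lemma. ∎

For a deterministic sequence, take $b=\beta$ and $\xi\equiv1$. With $L:=\ln(1/\rho_k)$ and $\theta:=L/(1+L)$, the lemma gives
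$$\|e_k\|\le(1+L)\rho_k^\theta=(1+L)\rho_k\exp(\theta)\le3(1+L)\rho_k.$$
Together with (2), this proves (a). ∎

### A.2 Proof of Theorem 3.1(b) and (c)

We prescribe the values $V_j$ and then build an MDP that produces them. For a sequence $f$, define the linear expression
$$[f]_0:=0,\qquad[f]_{j+1}:=\beta_j[f]_j+f_{j+1}.$$

**A verification rule.** Assign to each state $x$ a sequence $w(x)$ with $w_0(x)=1$. Define the *cost* of action $a$ at $x$ by
$$C^a_j:=1-R(x,a)-\gamma\,\mathbb E_{\mathbb P}[1-w_{j-1}(x')],\qquad j\ge1,$$
and call $[C^a-w(x)]_j$ its *slack*. Suppose that
$$\min_a\,[C^a-w(x)]_j=0\quad\text{for all }x\text{ and }j.\tag5$$
Then the RSO run has $V_j=1-w_j$, and $V_j-Q_j(\cdot,a)$ equals the slack. Indeed, if this holds at time $j$, then
$$Q_{j+1}(\cdot,a)=1-C^a_{j+1}-\beta_j[C^a-w]_j=1-w_{j+1}-[C^a-w]_{j+1},$$
and (5) gives it at time $j+1$.

**The target sequence.** Partition $\{1,\dots,k\}$ into consecutive blocks $(s,s']$, starting a new block at each $j$ with $g_j=H$. Put $p_0:=1$, and put $p_j:=\rho_{s'}$ for $j\in(s,s']$. Then $p$ is positive and nonincreasing, and $p_k=\rho_k$. For each block, $p_s=\rho_s$ and $p_{s+1}\le\rho_{s+1}=\gamma p_s$.

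With $q_j:=\gamma p_{j-1}$, we claim that
$$[q-p]_j=(\rho_j-p_j)\,g_j/H\ge0,\qquad1\le j\le k.\tag6$$
The right side vanishes at the end of each block. Inductively, at the first index of a block the left side equals $\gamma\rho_s-p_{s+1}=\rho_{s+1}-p_{s+1}$, as required. If $j$ and $j+1$ lie in the same block, then $p_{j+1}=p_j$, $g_{j+1}=1+\beta_jg_j$ and $\rho_{j+1}g_{j+1}=\beta_j\rho_jg_j$. Thus
$$[q-p]_{j+1}=\frac{\beta_j(\rho_j-p_j)g_j-p_j}{H}=\frac{(\rho_{j+1}-p_{j+1})g_{j+1}}H,$$
which proves (6).

**The MDP.** The states are $x_t$ and $y_t$ for $0\le t\le k$, with
$$w(x_t):=(p_0,\dots,p_t,p_t,p_t,\dots),\qquad w(y_t):=(p_0,\dots,p_t,0,0,\dots).$$
We use the following actions.

- For $z\in[0,1]$, action $a(0,z)$ pays $1-z$ and moves to $x_0$.
- For $s\ge1$ and $z\in[0,q_s]$, action $a(s,z)$ pays $1-\gamma$. It moves to $x_{s-1}$ with probability $z/q_s$, and otherwise to $y_{s-1}$.

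In both cases the cost of $a(s,z)$ is $q_j$ for $j\le s$ and $z$ for $j>s$. Give $x_0$ the single action $a(0,1)$ and $y_0$ the single action $a(0,0)$. Both states satisfy (5).

For $t\ge1$, give both $x_t$ and $y_t$ the action $a(s,p_{s+1})$ for each block $(s,s']$ with $s<t$. This is allowed because $p_{s+1}\le\gamma p_s\le q_s$ when $s\ge1$. By (6), the slack of this action is nonnegative up to time $s$ and zero at time $s$. Afterwards its increments $p_{s+1}-w_j$ are nonnegative, and they vanish as long as $w_j=p_{s+1}$. Hence all these slacks are nonnegative, and (5) holds at $x_t$ for all $j$ and at $y_t$ for $j\le t$.

State $y_t$ needs one more action. Let $(s,s']$ be the block containing $t$. Mix the rewards and transition laws of $a(t,0)$ and $a(s,0)$ with weights $\mu$ and $1-\mu$. The resulting cost is $q_j$ for $j\le s$, $\mu q_j$ for $s<j\le t$, and zero afterwards. Its slack at time $t$ is negative for $\mu=0$, and nonnegative for $\mu=1$ by (6). Choose $\mu$ to make it zero.

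This slack then remains zero after time $t$, and it is nonnegative up to time $s$ by (6). For $s+1<j\le t$ its increments are $(\mu\gamma-1)p_j<0$. A negative slack between $s$ and $t$ would therefore stay negative until $t$, contrary to the choice of $\mu$. Hence (5) holds everywhere.

All rewards are nonnegative, and for $t\ge1$ every transition from $x_t$ or $y_t$ lowers the index. Induction on $t$ gives
$$Q^*(\cdot,a(s,z))=1-z,\qquad V^*(x_t)=1-p_t,\qquad V^*(y_t)=1.$$
In particular, $\|V^*\|=1$ and $e_k(y_k)=\rho_k$.

**The loss.** Let $(s,k]$ be the last block, and add the action $a(s,r)$ to $y_k$. No transition enters $y_k$, so the iterates at the other states do not change. At $y_k$, subtracting the updates of two actions gives
$$Q_k(y_k,a)-Q_k(y_k,a')=[C^{a'}-C^a]_k.$$
Since $r<p_k$, the new action has $[C-p]_k<0$, whereas every old action has $[C-p]_k\ge0$. The new action is therefore the unique greedy action at time $k$. Its optimal action value is $1-r$, so $\ell_k(y_k)\ge r$. This proves (b).

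For (c), fix $k$ and a rational $r\ge0$. On a fixed MDP, $Q_k$ is continuous in $(\beta_1,\dots,\beta_{k-1})$. Each MDP above therefore keeps the same unique greedy action at $y_k$ on a relatively open neighborhood of the coefficients for which it was built. By the Lindelöf property, countably many such neighborhoods cover $\{\rho_k>r\}$. Collect the corresponding MDPs over all $k$ and $r$. ∎

### A.3 Proof of Theorem 3.2

Since $\sqrt\beta\le(1+\beta)/2$, with equality only at $\beta=1$, we have $\mathbb E\sqrt{\beta_1}<1$. Thus $\sum_n\sqrt{\Pi_n}<\infty$ a.s. It follows that $M(\alpha)$ is finite and decreases to $M$ as $\alpha\downarrow0$.

Define $z_1(\alpha):=1$ and $z_{j+1}(\alpha):=\max\{1,\alpha+\beta_jz_j(\alpha)\}$. Then $g_j=Hz_j(1/H)$, and $z_j$ is nondecreasing in $\alpha$.

We use the backward construction of Loynes [10]. Extend the coefficients to a two-sided i.i.d. sequence, and let $\hat z_j$ be $M(\alpha)$ computed from $\beta_{j-1},\beta_{j-2},\dots$. This sequence is stationary and ergodic, and it obeys the same recursion as $z_j$. Hence $|\hat z_j-z_j|\le\Pi_{j-1}|\hat z_1-1|\to0$. For every bounded Lipschitz function $f$ on $[1,\infty)$, the ergodic theorem now gives
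$$\frac1k\sum_{j=1}^kf(z_j(\alpha))\to\mathbb Ef(M(\alpha))\quad\text{a.s.}$$
Taking $\alpha=1/H$ and $f(z)=-\ln(1-1/(Hz))$ proves (a).

For $0\le u\le1-\gamma$ we have $u\le-\ln(1-u)\le u/\gamma$. Whenever $1/H\le\alpha$, therefore,
$$\frac1k\sum_{j=1}^k\frac1{z_j(\alpha)}\le\frac Hk\ln\frac1{\rho_k}\le\frac1{\gamma k}\sum_{j=1}^k\frac1{z_j(0)}.$$
Letting $H,k\to\infty$, and then $\alpha\downarrow0$ along the rationals, proves (b).

For (c), note that $M\ge1$, and that $M=1$ a.s. exactly when $\beta_1\le1$ a.s. The products $\Pi_n$ form a nonnegative supermartingale, so Ville's inequality gives $\Pr[M\ge u]\le1/u$. Thus
$$c=\int_0^1\Pr[M<1/t]\,dt\ge\int_0^1(1-t)\,dt=\tfrac12.$$

Suppose $\beta_1$ equals $a>1$ with probability $1/(1+a)$, and $1/a$ otherwise. Its mean is one, and the gambler's ruin formula gives $\Pr[M\ge a^i]=a^{-i}$. Hence $c=\sum_{i\ge0}(1-1/a)a^{-2i}=a/(1+a)$, which ranges over $(1/2,1)$.

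For $U[0,2)$, use the fact that $M$ has the distribution of $\max\{1,\beta M\}$, with $\beta$ independent of $M$. The tail bound gives $\mathbb E\ln M<\infty$. Taking expected logarithms and cancelling $\mathbb E\ln M$ yields
$$-\mathbb E\ln\beta=\mathbb E\big[(\ln(\beta M))^-\big]=\mathbb E\int_0^{1/M}\ln\frac1{bM}\,\frac{db}2=\frac c2.$$
The left side equals $1-\ln2$. ∎

### A.4 Proof of Theorem 3.3

Following Marton's method [12], we condition on the bad event and use its relative entropy to compare the two distributions. We then absorb the conditional likelihood ratios into the factorization of Lemma A.1.

Set
$$s:=m\varepsilon/8,\qquad\delta:=s^4/2,\qquad u:=\varepsilon^{-1}\exp\big(-(1-\varepsilon)^2k/H\big).$$
Since $m\le1$, we have $s\le1/8$. Fix a state $x$ and let $B:=\{e_k(x)>u\}\in\mathcal F_k$. By a union bound, it suffices to derive a contradiction from $\Pr[B]>\exp(-\delta k)$.

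**Change of measure.** Let $\tilde{\mathbb E}$ denote expectation conditional on $B$. Put $Z_j:=\Pr[B\mid\mathcal F_j]/\Pr[B]$ and $L_j:=Z_{j+1}/Z_j$, with $L_j:=1$ when $Z_j=0$. Under the conditioned measure, $L_j>0$ a.s. Moreover, $\tilde{\mathbb E}[F\mid\mathcal F_j]=\mathbb E[L_jF\mid\mathcal F_j]$ for nonnegative or bounded $\mathcal F_{j+1}$-measurable $F$. Define
$$\kappa_j:=\mathbb E[L_j\ln L_j\mid\mathcal F_j],\qquad\tau_j:=\mathbb E[\,|L_j-1|\mid\mathcal F_j].$$
Both vanish for $j\ge k$. The chain rule for relative entropy gives $\sum_{j\ge0}\tilde{\mathbb E}\kappa_j=\ln(1/\Pr[B])\le\delta k$. Pinsker's inequality gives $\tau_j\le\sqrt{2\kappa_j}$. By Cauchy–Schwarz,
$$\sum_{j=1}^k\tilde{\mathbb E}[\kappa_j+\tau_j]\le(\delta+\sqrt{2\delta})k\le2s^2k.\tag7$$

**Factorization.** Let $\phi_j:=(1-\beta_j)/(1+\beta_j)\in(-1,1]$, and set
$$b_j:=\frac{L_j}{1+s\phi_j},\qquad\xi_j:=\frac{\beta_j(1+s\phi_j)}{L_j}.$$
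The identity $\frac{1-\beta_j}2-\beta_j\phi_j=\frac{(1-\beta_j)^2}{2(1+\beta_j)}\ge0$ and independence give
$$\tilde{\mathbb E}[\xi_j\mid\mathcal F_j]\le\mathbb E\beta_j+\tfrac s2(1-\mathbb E\beta_j)\le1.$$
Thus Lemma A.1 applies under the conditioned measure.

**Drift of the reflected recursion.** Let $Y_j:=\ln(g_j(b)/H)\ge0$. From (1), $Y_{j+1}\le(Y_j+\ln(b_j+1/H))^+$. We also have
$$b_j+\frac1H\le\max\{L_j,1\}\,\frac{1+2/H}{1+s\phi_j}.$$
Now $-\ln(1+s\phi_j)\le-s\phi_j+s^2$, and the assumption on $H$ gives $s^2+2/H\le sm/2$. Therefore
$$Y_{j+1}\le\big(Y_j+X_j+(\ln L_j)^+\big)^+,\qquad X_j:=s(m/2-\phi_j).$$
Here $|X_j|\le2s$ and $\mathbb EX_j\le-sm/2$. Using also $L\ln(1/L)\le1-L$, we obtain
$$\tilde{\mathbb E}[X_j\mid\mathcal F_j]\le-\frac{sm}2+2s\tau_j,\qquad\tilde{\mathbb E}[(\ln L_j)^+\mid\mathcal F_j]\le\kappa_j+\frac{\tau_j}2.$$

Let $f(y):=y^+-1+\exp(-y^+)\ge0$. Its derivative takes values in $[0,1]$, is 1-Lipschitz, and satisfies $f'(Y_j)=1-H/g_j(b)$. Hence
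$$f(Y_{j+1})\le f(Y_j)+f'(Y_j)X_j+2s^2+(\ln L_j)^+.$$
Take expectations and sum over $1\le j\le k$. Since $f(Y_1)=0$ and $2s+\frac12\le1$, inequality (7) gives
$$\frac{sm}2\sum_{j=1}^k\tilde{\mathbb E}\Big[1-\frac H{g_j(b)}\Big]\le4s^2k.$$
As $8s/m=\varepsilon$, we conclude that
$$\tilde{\mathbb E}\ln\frac1{\rho_k(b)}\ge\sum_{j=1}^k\tilde{\mathbb E}\frac1{g_j(b)}\ge(1-\varepsilon)\frac kH.$$

Apply Lemma A.1 with $\theta=1-\varepsilon$, followed by Jensen's inequality:
$$\frac1\varepsilon\ge\tilde{\mathbb E}\big[\rho_k(b)^{-\theta}e_k(x)\big]>u\exp\Big((1-\varepsilon)^2\frac kH\Big)=\frac1\varepsilon.$$
This is the required contradiction. ∎

### A.5 Proof of Theorem 3.4

By Theorem 3.2(b), $\ln(1/\rho_k)=(c+o(1))k/H\to\infty$. Theorem 3.1(a) then gives $S\ge c-o(1)$.

For the converse, fix $\gamma$ and $k$, and take the disjoint union of the first $N$ MDPs in Theorem 3.1(c). As $N\to\infty$, the events $\{\|\ell_k\|\ge\rho_k/2\}$ increase to the whole sample space. Choose $N$ so that this event has probability at least $1-1/k$. Since $\|e_k\|\ge\|\ell_k\|$, this proves (a).

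For (b), fix $\varepsilon$. Theorem 3.3 gives $S\ge(1-\varepsilon)^2-\frac Hk\ln(1/\varepsilon)$ with probability tending to one. Now let $\varepsilon\downarrow0$.

For (c), suppose $\beta_1$ takes $q\ge2$ values. Put $\alpha:=\min\{1,\delta/(2\ln q)\}$ and $k':=\lfloor\alpha k\rfloor$. For each possible $(\beta_1,\dots,\beta_{k'-1})$, take the MDP of Theorem 3.1(b) for time $k'$ with $r=\rho_{k'}/2$. Attach a path of $k-k'$ one-action states, each paying $1-\gamma$, that leads to $y_{k'}$.

Along the path, $e_{j+1}(x)=\gamma e_j(x')$. The disjoint union of these MDPs therefore has $\|e_k\|\ge\gamma^{k-k'}\rho_{k'}/2$ for every realization. It has at most $q^{k'}(2k+2)$ states, which is at most $\exp(\delta k)$ for large $k$. Its speed is at most $1-\alpha(1-c)+o(1)$. ∎

### A.6 Proof of Theorem 3.5

Let $v_j:=1/N_j$. For a fixed $j$, write $v=v_j$, $v'=v_{j+1}$ and $b:=1-1/G_{j+1}\in[0,1)$. The recursions for $G$ and $W$ give $v'=b^2v+(1-b)^2$. Since $v_1=1$, all $v_j$ lie in $(0,1]$.

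With $y:=b(1+v)$, direct expansion gives
$$1-v'=b(2-y),\qquad(1+v)v'=v+(1-y)^2.$$
By Cauchy–Schwarz,
$$\sqrt v\,(2-y)=\sqrt v\cdot1+(1-y)\sqrt v\le\sqrt{v+(1-y)^2}\,\sqrt{1+v}=(1+v)\sqrt{v'}.$$
Define $\chi(v):=(1-v)/(1+v)$ and $\psi(v):=\sqrt v/(1+v)$, and note that $\psi$ is increasing on $[0,1]$. The last two displays give
$$\chi(v')\,\psi(v)/\psi(v')\le b.\tag8$$

Put $v^*:=1/(2H-1)$, so that $\chi(v^*)=\gamma$, and let $u_j:=\min\{v_j,v^*\}$. Then
$$\chi(u_{j+1})\frac{\psi(u_j)}{\psi(u_{j+1})}\le\max\{\gamma,b\}\le1-\frac1{g_{j+1}}.$$
Indeed, if $v_{j+1}\ge v^*$, the left side is at most $\gamma$ because $u_j\le v^*$. Otherwise it is at most $b$, by (8) and $u_j\le v_j$. The second inequality holds because $g_j\ge\max\{H,G_j\}$ for all $j$, by induction.

Multiply these inequalities over $1\le j<k$. Since $u_1=v^*\ge u_k$ and $1-1/g_1=\chi(u_1)$, we obtain $\rho_k\ge\prod_{j=1}^k\chi(u_j)$. The function $-\ln\chi$ is convex on $[0,1)$ and vanishes at zero, so $\chi(u_j)\ge\gamma^{u_j/v^*}$. This is the stated bound.

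For $\beta_j\equiv\gamma$ we have $g_j=H$ and $N_j=(2H-1)(1-\gamma^j)/(1+\gamma^j)$, which gives the final assertion. ∎
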